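# A SHARP Q-ORDER BOUND OF 3/2 FOR SECANT METHODS ON POSITIVE SYSTEMS AND POSITIVE RAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one equation, the errors of the Secant method near a simple zero satisfy $e_{n+1}\le Ke_n^{\varphi}$ with $\varphi=(1+\sqrt5)/2$. Kim stated this estimate in the alpha theory of Yakoubsohn's Secant map. We ask which exponent can replace $\varphi$ for systems. Let $f(x)=x+G(x)$, where each component of $G$ is a nonzero polynomial with nonnegative coefficients and no term of degree below two. We show that, as the starting pair approaches the zero along a positive ray, the Q-order tends to a limit of at least $3/2$. The constant is best possible: for every $\epsilon>0$, one such system in eleven unknowns has Q-order below $3/2+\epsilon$ near the zero on almost every ray. Without the restriction to rays, no exponent above one holds for all systems. The Q-order can be below $1+\epsilon$ on an open set of starting pairs in seven unknowns, and for a quadratic equation in Hilbert space it equals one for an open dense set of pairs near the zero.

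*AMS subject classification:* 65H10, 65J15.
*Key Words:* Secant Method, Q-order, Alpha theory, Nonlinear Systems of Equations.

## 1. Introduction

Let $f:E\to F$ be an analytic map between Banach spaces, and let $x_*$ be a solution of

$$f(x)=0 \tag{1}$$

at which $Df(x_*)$ is invertible. The Secant method studied by Yakoubsohn [11, 12] and Kim [5] is the iteration $x_{n+1}=S_f(x_n,x_{n-1})$, where

$$S_f(y,x)=y-([y,x]f)^{-1}f(y),\qquad [y,x]f=\sum_{k\ge1}\frac{D^kf(x)}{k!}(y-x)^{k-1}=\int_0^1Df(x+s(y-x))\,ds. \tag{2}$$

We use this divided difference throughout, and write $e_n=\|x_n-x_*\|$.

The classical analysis, which goes back to Schmidt [9] in Banach spaces, rests on the inequality

$$e_{n+1}\le Ce_ne_{n-1}. \tag{3}$$

Alpha theory [2, 11] expresses $C$, and the ball on which (3) holds, through Smale's invariant $\gamma(f,x_*)$. Inequality (3) gives Q-superlinear convergence and R-order at least $\varphi=(1+\sqrt5)/2$. The R-order measures the gain in accuracy over many steps. The corresponding statement about each single step is

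$$e_{n+1}\le Ke_n^{q} \tag{4}$$

with $q=\varphi$. This is, in our notation, inequality (6) in Lemma 2.4 of [5]. That paper is set in Euclidean and Banach spaces, but the proof of the lemma uses the mean value theorem on an interval and so applies to one real equation.

The scalar case is well understood [4, 8, 10]. For systems, (4) holds with $q=\varphi$ when (3) can also be reversed; see Potra [7]. It is known that the R-order of an abstract sequence does not bound its Q-order from below [6], but this does not tell us which sequences the Secant method produces. The order $\varphi$ in the sense of (4) is also mentioned in [13, Remark 12] as desirable but unproved for a Secant method on manifolds.

Our purpose is to find how large $q$ can be. The answer depends on how the starting pair is chosen.

- For the positive polynomial systems of Definition 2.3 and starting pairs $(\tau\xi_0,\tau\xi_1)$ with $\xi_0,\xi_1>0$, the Q-order tends to a limit of at least $3/2$ as $\tau\to0$ (Theorem 3.2).
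- The constant $3/2$ cannot be increased. For each $\epsilon>0$, a positive system in $\mathbb R^{11}$ has Q-order below $3/2+\epsilon$ for almost every $(\xi_0,\xi_1)$, of any signs, and all small $\tau$ (Theorem 4.5). Thus (4) with $q=\varphi$ can fail for nearly all starting pairs close to the zero.
- For each $\epsilon>0$, a positive system in $\mathbb R^7$ has Q-order below $1+\epsilon$ on an open set of pairs accumulating at the zero (Theorem 4.2).
- In Hilbert space, the conclusion $e_{n+1}=o(e_n)$ admits no improvement valid for all quadratic equations (Theorem 4.6).

The starting pairs in these examples lie arbitrarily close to the zero. No smallness condition on the quantities $\alpha$ and $u$ of [5, 12] can therefore exclude them.

We follow the vanishing orders of the iterates, as is done for superattracting germs in [3]. These orders obey a monotone, homogeneous, concave recursion. Periodic behavior of such recursions is known to be governed by a graph of optimal choices [1], and this idea guides our examples. No result of [1] or [3] is needed in the proofs.

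Section 2 reduces the Secant iteration to this recursion. Section 3 proves the lower bound, and Section 4 constructs the examples. Section 5 lists what remains open.

## 2. Basic Analysis

**Definition 2.1.** If $e_n\ne0$ for all $n$ and $e_n\to0$, the *Q-order* of the starting pair is

$$Q(x_0,x_1)=\liminf_{n\to\infty}\frac{\log e_{n+1}}{\log e_n}.$$

It is the supremum of the $q$ for which (4) holds for all $n$ with some $K$.

Replacing $f$ by $Df(x_*)^{-1}f$ does not change the iterates. We may therefore assume that $x_*=0$ and $f(x)=x+\sum_{k\ge2}A_kx^k$, where $A_k$ is symmetric and $k$-linear and $\|A_k\|\le\gamma^{k-1}$. The next lemma is a standard form of (3); compare [11].

**Lemma 2.2.** *The point $z=S_f(y,x)$ is determined by $(I+B)z=R$, where*

$$B=\sum_{k\ge2}\sum_{l=0}^{k-1}A_kx^{k-1-l}y^l,\qquad R=\sum_{k\ge2}\sum_{l=1}^{k-1}A_kx^{k-l}y^l. \tag{5}$$

*If $\|x\|,\|y\|\le1/(8\gamma)$, then $z=\sum_{l\ge0}(-B)^lR$ and $\|z\|\le2\gamma\|x\|\|y\|$.*

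*Proof.* Termwise integration in (2) gives $[y,x]f=I+B$, and $(I+B)y-f(y)=R$. Summing geometric series, we obtain $\|B\|\le15/49$ and $\|R\|\le\frac{64}{49}\gamma\|x\|\|y\|$. ∎

We write $x(i)$ for the coordinates of $x\in\mathbb R^d$ and $\min x$ for the smallest of them. Inequalities, absolute values and logarithms of vectors are taken coordinatewise.

**Definition 2.3.** A map $f(x)=x+G(x)$ on $\mathbb R^d$ is a *positive system* if each $G_i$ is a nonzero polynomial with nonnegative coefficients and no term of degree below two. It is *binomial* if $G_i(x)=x(j)x(k)^{t_i}$ for each $i$, with $j,k$ depending on $i$ and $t_i\ge1$. We call $j$ the *first parent* and $k$ the *second parent* of $i$.

For a positive system, put

$$T(u,u')(i)=\min\{\mu\cdot u+u'(j)-u(j)\;:\;x^\mu\text{ occurs in }G_i,\ \mu_j\ge1\}. \tag{6}$$

The map $T$ is positively homogeneous and nondecreasing in both arguments. An *order sequence* is a sequence of vectors $\pi_n>0$ with $\pi_{n+1}=T(\pi_{n-1},\pi_n)$. If two order sequences satisfy $\pi_n\le c\pi'_n$ at two consecutive indices, they do so at all later indices. We refer to this as *comparison*. We set

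$$Q(\pi)=\liminf_{n\to\infty}\frac{\min\pi_{n+1}}{\min\pi_n}.$$

Let $\nu$ be the order sequence with $\nu_0=\nu_1=\mathbf 1=(1,\dots,1)$. It gives the vanishing orders of the iterates.

**Lemma 2.4.** *Let $f$ be a positive system.*

*(a) We have $\nu_{n+2}\ge2\nu_n$ for $n\ge0$. For some $\sigma>1$, we have $\nu_{n+1}\ge\sigma\nu_n$ for $n\ge1$.*

*(b) There are nonzero polynomials $\Gamma_{n,i}$ with nonnegative coefficients such that, for fixed $n$ and $\tau\to0$, the iterates starting from $(\tau\xi_0,\tau\xi_1)$ satisfy*

$$x_n(i)=\tau^{\nu_n(i)}\big(\Gamma_{n,i}(\xi_0,\xi_1)+O(\tau)\big).$$

*Proof.* We have $\nu_2\ge2\cdot\mathbf 1$ and $\nu_3\ge T(\mathbf 1,2\cdot\mathbf 1)=\nu_2+\mathbf 1$. Hence each inequality in (a) holds at its first two indices, and comparison gives the rest. Since the entries are integers, $\nu_{n+1}\ge\nu_n+\mathbf 1$ for $n\ge1$.

For (b), we use induction and take $x=x_{n-1}$, $y=x_n$ in (5). Each term of $R(i)$ has a positive coefficient. It comes from a monomial of $G_i$ by taking at least one factor from each of $x$ and $y$. Since $\nu_n\ge\nu_{n-1}$, the least order among these terms is attained with exactly one factor from $y$, and it equals $\nu_{n+1}(i)$. Thus $R(i)$ has the asserted form.

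For $l\ge0$, the operator $B$ takes a vector of orders at least $\nu_n+l\mathbf 1$ to one of orders at least $\nu_{n+1}+l\mathbf 1$. So $B^lR$ has orders at least $\nu_{n+1}+l\mathbf 1$, and $x_{n+1}$ has the same leading terms as $R$. ∎

Lemma 2.4 concerns a fixed $n$, whereas the Q-order concerns a fixed starting pair. To pass from one to the other, we need an estimate that is uniform in $n$.

**Definition 2.5.** An order sequence has *margin* $\sigma>1$ if $\pi_n\ge\sigma\pi_{n-1}$ for all $n$. For a binomial system, it is *separated with margin* $\sigma$ if in addition

$$\pi_n(k)\ge\sigma\big(\pi_{n-1}(k)+\pi_n(j)\big)$$

for all $n$, whenever $j\ne k$ are the first and second parents of a variable.

**Lemma 2.6.** *Let $\pi$ be an order sequence of a positive system with margin $\sigma$, and let $1<\theta<\sigma^{1/4}$. The following holds for all sufficiently large $s$. Suppose that $L_n=-\log|x_n|$ satisfies*

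$$\theta^{-1}s\pi_n\le L_n\le\theta s\pi_n\qquad(n=0,1), \tag{7}$$

*and that either (a) $x_0,x_1>0$, or (b) the system is binomial and $\pi$ is separated with margin $\sigma$. Then*

$$\theta^{-4}Q(\pi)\le Q(x_0,x_1)\le\theta^4Q(\pi).$$

*Proof.* We prove by induction that (7) holds for all $n$ with factors $\theta_n\le\theta^2$ in place of $\theta$, and that $x_n>0$ in case (a). This suffices, because $-\log e_n=\min L_n+O(1)$. The constants below do not depend on $n$ or $s$.

Suppose the bounds hold at $n-1$ and $n$ with factor $\theta_n$. Put $x=x_{n-1}$, $y=x_n$ and $H=\exp(-T(L_{n-1},L_n))$. By monotonicity,

$$\theta_n^{-1}s\pi_{n+1}\le-\log H\le\theta_ns\pi_{n+1}. \tag{8}$$

Let $c=(\sigma\theta^{-2}-\theta^2)\min\pi_0>0$ and $\kappa=e^{-cs}$. The margin gives

$$|y|\le\kappa|x|,\qquad H\le\kappa|y|.$$

In case (b) we also have $L_n(k)-L_{n-1}(k)-L_n(j)\ge cs$ for distinct parents $j,k$. Hence

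$$|y(k)/x(k)|\le\kappa|y(j)/x(j)|. \tag{9}$$

Let $R_1$ be the part of $R$ that is linear in $y$. Apart from coefficients, $H(i)$ is the largest modulus of a term of $R_1(i)$. It follows from (5) that

$$|R_1|\le CH,\qquad |R-R_1|\le C\kappa H,\qquad |Bu|\le CH\ \text{ whenever }|u|\le|y|.$$

Therefore $|B^lR|\le2C(C\kappa)^lH$, and $|x_{n+1}-R_1|\le C'\kappa H$ for large $s$.

In case (a) all terms of $R_1$ are positive, so $R_1\ge c'H$ with $c'>0$. In case (b),

$$R_1(i)=\frac{x(j)x(k)^{t_i}}{t_i+1}\left(\frac{y(j)}{x(j)}+t_i\frac{y(k)}{x(k)}\right).$$

This gives $|R_1(i)|\ge c'H(i)$, directly if $j=k$ and by (9) otherwise.

For large $s$ we conclude that $|L_{n+1}+\log H|$ is bounded by a constant, and that $x_{n+1}>0$ in case (a). By (8) and the margin, we may take $\theta_{n+1}=\theta_n\exp(C''\sigma^{-n}/s)$. Since $\sum\sigma^{-n}<\infty$, these factors stay below $\theta^2$ when $s$ is large. ∎

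## 3. Convergence of Secant Maps along Rays

The lower bound comes from the symmetry of the Secant map. A monomial that contributes to $x_{n+1}$ has already contributed to $x_n$, with two of its factors in exchanged roles.

**Lemma 3.1.** *For every positive system and every $n\ge1$,*

$$\min\nu_{n+1}\ge\tfrac32\min\nu_n.$$

*Proof.* The case $n=1$ is clear. For $n\ge2$, choose $i,\mu,j$ in (6) that attain $\min\nu_{n+1}$. Write the monomial as $x(j)x(k)x^{\mu'}$, where $k=j$ and $\mu'=0$ are allowed. Then

$$\min\nu_{n+1}=\nu_n(j)+\nu_{n-1}(k)+\mu'\cdot\nu_{n-1}.$$

Use the same monomial one step earlier, with $k$ in the role of $j$. By Lemma 2.4(a),

$$\begin{aligned}
\min\nu_n\le\nu_n(i)&\le\nu_{n-2}(j)+\nu_{n-1}(k)+\mu'\cdot\nu_{n-2}\\
&\le\tfrac12\nu_n(j)+\nu_{n-1}(k)+\mu'\cdot\nu_{n-1}\\
&=\min\nu_{n+1}-\tfrac12\nu_n(j)\ \le\ \min\nu_{n+1}-\tfrac12\min\nu_n.
\end{aligned}$$

∎

**Theorem 3.2.** *(Lower bound) Let $f$ be a positive system and let $\xi_0,\xi_1>0$. Then*

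$$\lim_{\tau\to0^+}Q(\tau\xi_0,\tau\xi_1)=Q(\nu)\ge\frac32.$$

*Proof.* By Lemma 2.4(a), the sequence $(\nu_n)_{n\ge1}$ has a margin $\sigma$. Put $s=\log(1/\tau)$. By Lemma 2.4(b), $x_1$ and $x_2$ are positive for small $\tau$, and $L_n/s\to\nu_n$ for $n=1,2$. Apply Lemma 2.6(a) to the pair $(x_1,x_2)$ with $\theta$ arbitrarily close to one. This identifies the limit, and Lemma 3.1 bounds it. ∎

## 4. Secant Iteration with Slow Steps

We now construct systems in which a slow step recurs periodically. Write $\Delta\pi_n=\pi_n-\pi_{n-1}$. For a binomial system, the recursion (6) becomes

$$\pi_{n+1}(i)=\pi_n(j)+t_i\pi_{n-1}(k)+\min\{0,\ \Delta\pi_n(k)-\Delta\pi_n(j)\}. \tag{10}$$

Call the system *graded with period $p$* if each variable has a grade in $\mathbb Z/p\mathbb Z$, and the first and second parents of a variable of grade $g$ have grades $g-1$ and $g-2$. *Weights* with multiplier $\Lambda>1$ are numbers $v(i,g)>0$, given for the integers $g$ that represent the grade of $i$, such that

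$$v(i,g)=v(j,g-1)+t_iv(k,g-2),\qquad v(i,g+p)=\Lambda v(i,g).$$

A *profile* is a strictly increasing function $W:\mathbb Z\to(0,\infty)$ with $W(n+p)=\Lambda W(n)$. The numbers

$$\pi_n(i)=v(i,g)W(n-g),\qquad n\in\mathbb Z, \tag{11}$$

do not depend on the representative $g$, and they satisfy $\pi_{n+p}=\Lambda\pi_n$.

**Lemma 4.1.** *Suppose that $v(j,g-1)\le\beta v(k,g-2)$ for all pairs of parents.*

*(a) If $\Delta W(n+1)\ge\beta\Delta W(n)$ for all $n$, then (11) is an order sequence with a margin.*

*(b) If $\sigma>1$ and $W(n-1)\le(\sigma^{-1}-\beta)W(n)$ for all $n$, then (11) is an order sequence separated with margin $\sigma$.*

*Proof.* The weights are defined so that (11) satisfies (10) without its last term. In case (a) that term vanishes, since

$$\Delta\pi_n(k)=v(k,g-2)\Delta W(n-g+2)\ge v(j,g-1)\Delta W(n-g+1)=\Delta\pi_n(j).$$

The number $\min_nW(n)/W(n-1)>1$ is a margin.

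In case (b), we have $\pi_n(j)\le\beta\pi_n(k)$ and $\pi_{n-1}\le(\sigma^{-1}-\beta)\pi_n$. These give the inequalities of Definition 2.5. In particular $\Delta\pi_n(k)\ge\pi_n(j)$, so the last term of (10) vanishes again. ∎

To a graded system we shall append one equation $o+x(j)x(k)=0$ in a new unknown $o$, and define $\pi_n(o)$ by (10). The margin and the relation $\pi_{n+p}=\Lambda\pi_n$ are preserved. So is separation when $j=k$.

Our first example is the system in $\mathbb R^7$ with components

$$a_g+a_{g-1}b_{g-2},\qquad b_g+a_{g-1}b_{g-2}^{\,t}\quad(g\in\mathbb Z/3\mathbb Z),\qquad o+a_0a_2. \tag{12}$$

**Theorem 4.2.** *(Open sets) Let $\epsilon>0$. If the integer $t$ is large enough, then for the system (12) there is an open set of positive starting pairs, with $(0,0)$ in its closure, on which $Q<1+\epsilon$.*

*Proof.* Let $t\ge4$, let $\lambda>\sqrt t$ solve $(\lambda^2-t)(\lambda-1)=1$, and put $\beta=1/(\lambda-1)<1$. The numbers

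$$v(a_g,g)=\lambda^g,\qquad v(b_g,g)=(\lambda-1)\lambda^{g+1}$$

are weights with $\Lambda=\lambda^3$, and $v(j,g-1)=\beta v(k,g-2)$. Take the profile with

$$W(0)=1,\qquad W(1)=1+\beta,\qquad W(2)=1+2\beta.$$

Then $0<\Delta W(0)<1$, $\Delta W(1)=\Delta W(2)=\beta$ and $\Delta W(3)>1$. So Lemma 4.1(a) applies.

Using the representatives $g=0,1,2$, we see that the six graded entries of $\pi_2$ are at least one. Also $\pi_2(o)\ge\pi_0(a_0)=1$. On the other hand,

$$\pi_3(o)\le\pi_2(a_0)+\pi_1(a_2)=(1+\lambda^{-1})(1+2\beta).$$

By periodicity, $Q(\pi)\le(1+\lambda^{-1})(1+2\beta)$, which is below $1+\epsilon$ for large $t$.

Choose $\theta$ in Lemma 2.6 with $\theta^4Q(\pi)<1+\epsilon$. The required set consists of the positive pairs that satisfy (7) strictly for some sufficiently large $s$. ∎

In this proof we were free to choose the profile. On a ray, the profile is forced by $\nu_0=\nu_1=\mathbf 1$. Equality in Lemma 3.1 calls for a variable whose successive orders are proportional to $1,1,2$. We therefore build a system that nearly reproduces this initial pattern every four steps.

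Let $N$ be a large integer, let $m$ be a multiple of $N^{11}$, and put

$$t=N^4,\qquad\eta=N^{-6},\qquad\delta=N^{-11},\qquad\rho=(1-\eta)/t.$$

Then $\delta m$ and $\rho m$ are integers. Consider the system in $\mathbb R^{11}$ with components

$$\begin{gathered}
a_g+a_{g-1}b_{g-2}\quad(g\in\mathbb Z/4\mathbb Z),\\
b_0+c_3c_2,\qquad b_1+a_0b_3^{\,t},\qquad b_2+a_1b_0^{\,\rho m},\qquad b_3+a_2b_1^{\,\rho m},\\
c_2+a_1b_0^{\,m},\qquad c_3+a_2b_1^{\,\delta m},\qquad o+a_3^2.
\end{gathered} \tag{13}$$

Subscripts are grades, and first parents are written first. We always fix $N$ first and then let $m\to\infty$.

Give $b_0,b_1,a_1$ the values $U=(X,Y,Z)$ in grades $0,1,1$. The linear rule for weights then gives each graded variable $i$ a value $\Phi_i(U)$ in one of the grades $2,\dots,5$:

$$\begin{array}{llll}
g=2:&\Phi_{a_2}=Z+X,&\Phi_{b_2}=Z+\rho mX,&\Phi_{c_2}=Z+mX,\\
g=3:&\Phi_{a_3}=\Phi_{a_2}+Y,&\Phi_{b_3}=\Phi_{a_2}+\rho mY,&\Phi_{c_3}=\Phi_{a_2}+\delta mY,\\
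g=4:&\Phi_{a_0}=\Phi_{a_3}+\Phi_{b_2},&\Phi_{b_0}=\Phi_{c_3}+\Phi_{c_2},\\
g=5:&\Phi_{a_1}=\Phi_{a_0}+\Phi_{b_3},&\Phi_{b_1}=\Phi_{a_0}+t\Phi_{b_3}.
\end{array} \tag{14}$$

The map $P=(\Phi_{b_0},\Phi_{b_1},\Phi_{a_1})$ has a positive matrix, and $P/m\to P_\infty$, where

$$P_\infty(X,Y,Z)=\big(X+\delta Y,\ \rho X+(1-\eta)Y,\ \rho(X+Y)\big).$$

Let $K>0$ solve $\delta K^2+\eta K=\rho$, and put $w=\delta K/\rho$. As $N\to\infty$,

$$K\sim N^2,\qquad w\sim N^{-5},\qquad wt\sim N^{-1}. \tag{15}$$

The eigenvalues of $P_\infty$ are $\lambda=1+\delta K$, $\lambda'=1-\eta-\delta K\in(0,1)$, and $0$. For $\lambda$, a left eigenvector is $(1,w,0)$ and a right eigenvector is $V_\infty=(1,K,\rho(1+K)/\lambda)$.

Let $\Lambda$ be the Perron eigenvalue of $P$, and let $V$ be its eigenvector with first entry one. Since $\lambda$ is simple and dominant, $\Lambda/m\to\lambda$ and $V\to V_\infty$. The values $v(i,g)=\Phi_i(V)$, $2\le g\le5$, extend to weights with multiplier $\Lambda$. Define $W$ by $W(n+4)=\Lambda W(n)$ and

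$$\big(W(-1),W(0),W(1),W(2)\big)=\frac{\big(w,\ 1+w,\ 1+w(t+1),\ 2+w(t+2)\big)}{1+wK}. \tag{16}$$

Let $\pi$ be the sequence (11), extended to $o$.

**Lemma 4.3.** *If $N$ is large, then for all large $m$ the sequence $\pi$ is an order sequence of (13), separated with margin $\sigma=1+1/(4N)$, and $Q(\pi)\le3/2+1/N$.*

*Proof.* The pairs of distinct parents are $(a_1,b_0)$, $(a_2,b_1)$, $(a_3,b_2)$, $(c_3,c_2)$ and $(a_0,b_3)$. As $m\to\infty$, the ratios $v(j,g-1)/v(k,g-2)$ tend respectively to

$$\frac{\rho(1+K)}{\lambda},\qquad\frac{1+\rho(1+K)/\lambda}{K},\qquad0,\qquad\delta K,\qquad\frac1K.$$

By (15) we may take $\beta=2N^{-2}$. By (15) and (16), $W(n-1)\le(1-\frac1{2N})W(n)$ for all $n$, the tightest case being $n\equiv1\pmod 4$. For $N\ge8$ we have $1-\frac1{2N}\le\sigma^{-1}-\beta$, so Lemma 4.1(b) applies.

Consider $\pi_5$ as $m\to\infty$. Its entries of grade 2 tend to infinity because $W(3)$ does. Its entries of grades 4 and 5, and those of $b_3$ and $c_3$, tend to infinity because their weights do. The weight $v=v(a_3,3)$ stays bounded. Since $W(0)+W(1)=W(2)$, the two remaining entries are

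$$\pi_5(a_3)=\pi_5(o)=vW(2).$$

Finally, $\pi_6(o)=v(W(1)+W(2))$. Periodicity now gives

$$Q(\pi)\le1+\frac{W(1)}{W(2)}\le\frac32+\frac{wt}4\le\frac32+\frac1N.$$

∎

We next show that the vanishing orders come close to this periodic sequence.

**Lemma 4.4.** *Let $N$ be large and $\theta>1$. There is an index $n_1$ such that, for all large $m$,*

$$\theta^{-1}\pi_n\le\nu_n\le\theta\pi_n\qquad(n=n_1,\ n_1+1). \tag{17}$$

*Proof.* On the ten graded variables, let $\ell$ solve the linear recursion

$$\ell_{n+1}(i)=\ell_n(j)+t_i\ell_{n-1}(k),\qquad\ell_{-1}=0,\quad\ell_0=\mathbf 1.$$

Then $\ell_1=\mathbf 1$, and $\nu_n\le\ell_n$ by (10).

*Step 1: $\ell$ is close to $\pi$.* Put

$$U_r=(X_r,Y_r,Z_r)=\big(\ell_r(b_0),\ell_{r+1}(b_1),\ell_{r+1}(a_1)\big).$$

For $r\ge-1$ and $i$ of grade $g\in\{2,\dots,5\}$, we have $\ell_{r+g}(i)=\Phi_i(U_r)$. In particular $U_{r+4}=PU_r$. The first four vectors do not depend on $m$:

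$$U_{-1}=(0,1,1),\quad U_0=(1,1,1),\quad U_1=(1,t+1,2),\quad U_2=(2,t+2,3).$$

For $-1\le r\le2$ and fixed $l$, it follows that

$$U_{r+4l}=m^l\big(P_\infty^lU_r+o(1)\big)\qquad(m\to\infty). \tag{18}$$

If $r+4l\ge0$, all three entries of this vector are of exact order $m^l$.

The profile (16) was chosen so that $\lambda^{-l}P_\infty^lU_r\to W(r)V_\infty$ as $l\to\infty$. The forms $\Phi_i$ have nonnegative coefficients, so they preserve coordinatewise bounds between $U_{r+4l}$ and $\Lambda^lW(r)V$. Hence there is $n_0$ such that, for all large $m$,

$$\theta^{-1/2}\pi_n(i)\le\ell_n(i)\le\theta^{1/2}\pi_n(i)\qquad(n_0\le n\le n_0+7,\ i\ne o). \tag{19}$$

*Step 2: two inequalities for increments.* Let $M$ be the $2\times2$ matrix by which $P_\infty$ acts on $(X,Y)$. Write $(X,Y)\prec(X',Y')$ if $\delta Y\le X'$ and $X\le Y'$. Put

$$D_{-1}=(0,1),\qquad D_0=(1,0),\qquad D_1=(0,t),\qquad D_2=(1,1).$$

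We claim that

$$M^lD_r\prec M^lD_{r+1}\qquad(l\ge0,\ r=-1,0,1). \tag{20}$$

For $l=0$ this is immediate from $\delta t\le1$. In general,

$$M^l=(\lambda')^lI+\big(\lambda^l-(\lambda')^l\big)\Pi,\qquad\Pi(X,Y)=\frac{X+wY}{1+wK}\,(1,K).$$

Both coefficients are nonnegative, so it suffices to check that $\Pi D_r\prec\Pi D_{r+1}$. The values of $X+wY$ at the four vectors are $w,\ 1,\ wt,\ 1+w$. The ratio of each to its predecessor is at least $wt$, and $wt\ge\max(\delta K,1/K)$ by (15). This proves (20).

*Step 3: $\nu$ is close to $\ell$ on eight variables.* Let $\mathcal B$ be the set of variables other than $a_2,a_3,o$. It contains the second parent of each of its members. We show by induction on $n$ that

$$\nu_n(i)/\ell_n(i)\to1\quad(m\to\infty)\qquad\text{for }i\in\mathcal B. \tag{21}$$

For $n\le3$ we have equality by (10), since $\Delta\nu_1=0$ and $\nu_2(j)\le\nu_2(k)$ for all pairs of parents. Let $n\ge4$, and write $n=r+g$, where $g\in\{2,\dots,5\}$ is the grade of $i$.

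Suppose first that $i\in\{b_2,c_2,b_3,c_3,a_0\}$. Then $r\ge0$, and by (14) and (18) the first parent contributes a fraction $O(1/m)$ of $\ell_n(i)$. The same holds for $i\in\{a_1,b_1\}$ when $n=4$, because $\ell_3(a_0)=3$ and $\ell_2(b_3)=1+\rho m$. In these cases

$$\ell_n(i)\ge\nu_n(i)\ge t_i\nu_{n-2}(k)=(1-o(1))\ell_n(i).$$

In the remaining cases, $i\in\{b_0,a_1,b_1\}$, $r\ge0$, and both parents lie in $\mathcal B$. By the induction hypothesis and the monotonicity and homogeneity of $T$, it suffices to show that $T(\ell_{n-2},\ell_{n-1})(i)\ge(1-o(1))\ell_n(i)$. By (10), this amounts to

$$J:=\Delta\ell_{n-1}(k)-\Delta\ell_{n-1}(j)\ge-o(\ell_n(i)).$$

From (14),

$$J=\begin{cases}
m\,[\Delta X_{r+1}-\delta\,\Delta Y_r]+O(\|U_{r+1}\|),&i=b_0,\\[2pt]
\rho m\,[\Delta Y_{r+1}-\Delta X_r]+O(\|U_{r+1}\|),&i=a_1,b_1.
\end{cases}$$

Write $r=r'+4l$ with $-1\le r'\le2$. Then $\ell_n(i)$ is of exact order $m^{l+1}$.

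If $r'=2$, the entries of $U_{r+1}$ are of order $m^{l+1}$, while those of $U_r$ and $U_{r-1}$ are of order $m^l$. Hence $J>0$ for large $m$.

If $r'\le1$, then (18) gives

$$(\Delta X_r,\Delta Y_r)=m^l(M^lD_{r'}+o(1)),\qquad(\Delta X_{r+1},\Delta Y_{r+1})=m^l(M^lD_{r'+1}+o(1)).$$

By (20), $J\ge-o(m^{l+1})$. This proves (21).

*Step 4: the other three variables.* By (19) and (21), the inequalities (17) hold on $\mathcal B$ for $n_0\le n\le n_0+7$ when $m$ is large. Both $\nu$ and $\pi$ satisfy (10), so such inequalities pass from the parents of a variable, at two consecutive indices, to that variable at the next index. Within the same range, they therefore hold for $a_2$ from $n_0+2$ on, for $a_3$ from $n_0+4$ on, and for $o$ from $n_0+6$ on. Take $n_1=n_0+6$. ∎

**Theorem 4.5.** *(Sharpness of 3/2) For every $\epsilon>0$ there are a positive system of the form (13) and a nonzero polynomial $\Gamma$ with nonnegative coefficients with the following property. If $\xi_0,\xi_1\in\mathbb R^{11}$ and $\Gamma(\xi_0,\xi_1)\ne0$, then*

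$$Q(\tau\xi_0,\tau\xi_1)<\frac32+\epsilon$$

*for all sufficiently small $\tau>0$. In particular, the constant in Theorem 3.2 is best possible, and the starting pairs with $Q<3/2+\epsilon$ have Lebesgue density one at $(0,0)$.*

*Proof.* Choose $N$ large enough for Lemmas 4.3 and 4.4 and such that $\sigma(3/2+1/N)<3/2+\epsilon$, where $\sigma=1+1/(4N)$. Fix $1<\theta<\sigma^{1/4}$. Take $n_1$ from Lemma 4.4, applied with $\sqrt\theta$, and fix $m$ large enough for both lemmas. Put

$$\Gamma=\prod_i\Gamma_{n_1,i}\,\Gamma_{n_1+1,i}.$$

Suppose that $\Gamma(\xi_0,\xi_1)\ne0$, and let $s=\log(1/\tau)$. By Lemma 2.4(b), $L_n/s\to\nu_n$ for $n=n_1,n_1+1$. For small $\tau$, the inequalities (7) thus hold at these two indices. Lemma 2.6(b), started at $n_1$, gives

$$Q(\tau\xi_0,\tau\xi_1)\le\theta^4Q(\pi)<3/2+\epsilon.$$

The polynomial $\Gamma$ is nonzero at every positive pair, which gives the sharpness of Theorem 3.2. It is also nonzero almost everywhere, and dominated convergence on the unit ball gives the density statement. ∎

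In infinite dimension, small coefficients can take the place of large exponents, and the construction is shorter.

**Theorem 4.6.** *(Hilbert space) Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(s)\to0$ as $s\to0$. There is a quadratic map $f:\ell^2\to\ell^2$ with $f(0)=0$, $Df(0)=I$ and $\gamma(f,0)\le1$ with the following property. For all $x_0,x_1$ of norm at most $1/8$ with nonzero first coordinates, the Secant iterates converge to $0$ and*

$$\limsup_{n\to\infty}\frac{e_{n+1}}{e_n\,\omega(e_n)}=\infty.$$

*For $\omega(s)=1/\log(2/s)$, all these pairs have Q-order one.*

*Proof.* Index the coordinates by $k\ge1$, with the convention $x(0)=x(1)$. Let $f(x)=x+A(x,x)$, where $A(x,y)(1)=0$ and

$$A(x,y)(k)=\frac{h_k}2\big(x(k-1)y(k-2)+x(k-2)y(k-1)\big),\qquad k\ge2.$$

We take $h_2=1$ and $h_k=1$ for odd $k$. For even $k\ge4$, numbers $0<h_k\le h_{k-2}/2$ will be chosen below. Then $\|A\|\le1$. By Lemma 2.2, the iterates stay in the ball of radius $1/8$, converge to $0$, and satisfy

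$$x_{n+1}=A(x_n,x_{n-1})-A(x_n,x_{n+1})-A(x_{n-1},x_{n+1}). \tag{22}$$

Induction on $n$, and on $k$ for fixed $n$, shows that $x_n(k)=0$ for $1\le k<n$. Put $\zeta_0=x_0(1)$ and $\zeta_n=x_n(n)$ for $n\ge1$. Then (22) gives

$$\zeta_2=\zeta_1\zeta_0,\qquad\zeta_{n+1}=\tfrac12h_{n+1}\zeta_n\zeta_{n-1}\quad(n\ge2).$$

So no $\zeta_n$ vanishes, and for even $n\ge4$,

$$e_{n+1}\ge|\zeta_{n+1}|=\tfrac14h_n\,\zeta_{n-1}^2|\zeta_{n-2}|. \tag{23}$$

By (22), $|x_n(k)|\le3h_k/64\le h_k/16$ for $n,k\ge2$. Substituting this bound for coordinate $k-1$ into (22), we get $|x_n(k)|\le h_{k-1}/16$ for $n\ge4$ and odd $k\ge3$. For even $n\ge4$ it follows that

$$e_n\le\sum_{k\ge n}|x_n(k)|\le\tfrac18(h_n+h_{n+2}+\cdots)\le h_n. \tag{24}$$

Let $\beta_n>0$ be the value of $\frac14\zeta_{n-1}^2\zeta_{n-2}$ given by the recursion when $\zeta_0=\zeta_1=1/n$. It depends only on $h_2,\dots,h_{n-1}$. We can therefore choose $h_4,h_6,\dots$ in turn so that $\omega\le\beta_n/n$ on $(0,h_n]$.

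For any starting pair in the theorem, $|\zeta_0|,|\zeta_1|\ge1/n$ when $n$ is large. For large even $n$, (23) and (24) then give

$$e_{n+1}\ge h_n\beta_n\ge n\,e_n\,\omega(e_n).$$

If $\omega(s)=1/\log(2/s)$, this excludes (4) for every $q>1$, while Lemma 2.2 gives $Q\ge1$. ∎

## 5. Concluding Discussions

The estimate (4) with $q=\varphi$ does not extend from one equation to systems, although the R-order estimates derived from (3) remain valid. If all starting pairs near the zero are admitted, no exponent above one holds for every system, even in seven unknowns. For positive systems and starting pairs that approach the zero along positive rays, the best general bound for the limiting Q-order is exactly $3/2$.

Some questions remain. The lower bound uses the absence of cancellation, and we do not know whether $3/2$ is also a lower bound on almost every ray when the coefficients have arbitrary signs. The degrees of (12) and (13) grow as $\epsilon\to0$, and we do not claim that the dimensions seven and eleven are minimal. We have also not treated divided differences other than (2).
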